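# Low-rank model for counts with group-specific slopes: the arithmetic price of the effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiple effects low-rank model of Robin, Klopp and Moulines, an interaction of rank $r$ is estimated in the presence of $s$ effects with squared error of order $rM+s$, where $M$ is the larger dimension of the table. We ask what the effects really cost when the interaction is orthogonal to all of them. For Gaussian data they cost nothing. We answer the question for Poisson data, when the effects are group-specific slopes on a covariate $x$ and the groups have a fixed size.

The answer depends on the signs of the entries of $x$ and on the dimension $q$ of their span over $\mathbb Q$. For $q\ge2$ and $n=s/(rM)\to\infty$, the minimax risk is $rM\exp\{(\log n)^{1/(2q-1)+o(1)}\}$ if $x$ has constant sign, and $rM\exp\{(\log\log n)^{2/(q-1)+o(1)}\}$ otherwise. This holds for almost every $x$ and for every algebraic $x$, and the rates are attained by a nuclear norm penalized estimator. For a Baire-generic $x$, in contrast, the bound $rM+s$ is sharp up to a factor $n^{o(1)}$ along a subsequence.

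## 1 Introduction

Large and incomplete tables of counts are common in ecology, where species are counted across sites, and in health care, where events are counted across patients. Their rows often come in small groups, such as the plots of a transect or the members of a household. A covariate, such as a dose, may then act with a different slope in every group and on every variable. The analyst wants to remove these effects and recover a low-rank interaction between rows and columns.

Robin et al. [2018a] introduced a model that covers this situation. The natural parameter of an exponential family is the sum of a matrix of rank $r$ and of $s$ elements of a known dictionary. When the sampling rate and the size of the dictionary elements are fixed, their bound on the squared error of the low-rank part is $rM+s$, up to logarithms. The same order appears in Robin et al. [2018b, 2020]. It is no better than the risk of the zero estimator when a constant fraction of the effects are active.

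These authors require the interaction to be orthogonal to the *active* dictionary elements. Under that condition a term of order $s$ is in general unavoidable, since a rank-one combination of effects can be assigned to either component. Suppose instead that the interaction is orthogonal to the *whole* dictionary. The decomposition is then unique, and for Gaussian data a projection removes the effects. Do they still cost anything for counts?

Formally, the $m_1=Hu$ rows form $H$ groups of size $u\ge2$. For $B\in\mathbb R^{m_1\times m_2}$, the block $B_{[h,j]}\in\mathbb R^u$ is the part of column $j$ that lies in group $h$. Fix $x\in[-1,1]^u$. The dictionary has $N=Hm_2$ elements $U_{h,j}$, where $U_{h,j}$ equals $x$ on block $(h,j)$ and vanishes elsewhere. The counts are independent, with

$$W_{ij}\sim\mathrm{Poisson}\big(e^{X^0_{ij}}\big),\qquad X^0=\sum_{h,j}\alpha^0_{h,j}U_{h,j}+L^0. \tag{1}$$

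We observe a mask $\Omega=(\omega_{ij})$ and $Y=W\odot\Omega$, and we estimate $L^0$. The choice $x=(1,\dots,1)$ gives the multilevel example of Robin et al. [2018a].

The slopes in (1) are incidental parameters in the sense of Neyman and Scott [1948]. Group intercepts are classically removed by conditioning on group totals [Andersen, 1970; Hausman et al., 1984], and the same device works when the entries of $x$ are commensurable. When they are rationally independent, the sufficient statistic $\langle x,W_{[h,j]}\rangle$ determines the whole block, so conditioning leaves no information.

For models in which exact elimination fails, Dhaene and Weidner [2023] construct approximate moment conditions. Bonhomme et al. [2024], building on Waterman and Lindsay [1996] and Mackey et al. [2018], construct estimating equations that are orthogonal to the nuisance to any given order. Our loss is also orthogonal to a high order. The difficulty is to find how much information must be given up as this order grows while the group size stays fixed. We know of no earlier minimax rate for this problem, even for a finite-dimensional parameter of interest.

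Several of our tools come from other settings. The exponential form of the loss is that of interaction screening [Vuffray et al., 2016]. The analysis of the penalized estimator follows Klopp [2014] and Loh and Wainwright [2015]. The lower bounds use the dual form of Le Cam's method together with complex analysis, as in Polyanskiy and Wu [2019]. In approximation theory, Coman and Poletsky [2010] showed that polynomial inequalities on the curve $(e^z,e^{\gamma z})$ depend on the Diophantine properties of $\gamma$. For $u=2$, the Poisson means of a block move along such a curve.

Our main contribution is to determine the price of the effects through matching upper and lower bounds. For incommensurable covariates satisfying a Diophantine condition, the price is a multiplicative factor that tends to infinity more slowly than any power of $s/(rM)$. We also show that an arithmetic condition is needed.

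Section 2 gives the assumptions, the estimator and the results. Section 3 contains examples. The theorems are proved in Section 4 and the remaining lemmas in the appendices.

We use the following notation.

- $M=m_1\vee m_2$ and $n=s/(rM)$, where $r\ge1$ and $1\le s\le N$ are integers.
- For matrices, $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Frobenius, nuclear, operator and entrywise maximum norms. For vectors, $\|\cdot\|$ is the Euclidean norm.
- $T(y)=\langle x,y\rangle$, and $P$ is the orthogonal projector onto $x^\perp$.
- $\mathbb N=\{0,1,\dots\}$, and $y!=y_1!\cdots y_u!$ for $y\in\mathbb N^u$.
- $q$ is the dimension of the $\mathbb Q$-span of $x_1,\dots,x_u$. The lattice $\Gamma=\{y\in\mathbb Z^u:T(y)=0\}$ has rank $u-q$.
- $C$ and $c$ are positive constants that may change from line to line. They, and the meaning of "$n$ large", depend only on $x$ and on the numbers $a,p,\eta$ introduced below.

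## 2 Assumptions and main results

Fix $a>0$ and let $\Theta=\{\theta\in x^\perp:\|\theta\|_\infty\le a\}$. Define

$$\mathcal F(r,s)=\big\{(L,\alpha):\ L_{[h,j]}\in\Theta\text{ for all }h,j,\ \ \operatorname{rank}L\le r,\ \ \|\alpha\|_\infty\le a,\ \ \|\alpha\|_0\le s\big\}.$$

**H 1.** *$(L^0,\alpha^0)\in\mathcal F(r,s)$.*

**H 2.** *The $\omega_{ij}$ are independent Bernoulli variables, independent of $W$, with $\mathbb P(\omega_{ij}=1)\ge p>0$.*

We study the minimax risk

$$\mathcal R(r,s)=\inf_{\hat L}\ \sup_{\mathcal F(r,s)}\ \mathbb E\|\hat L-L^0\|_F^2 .$$

**H 3.** *The entries of $x$ are nonzero. For every $\eta>0$ there is $c_\eta>0$ such that $|T(y)|\ge c_\eta\|y\|^{-(q-1)-\eta}$ for all $y\in\mathbb Z^u\setminus\Gamma$.*

The inequality in **H** 3 is automatic when $q=1$. By the Borel–Cantelli lemma it holds for almost every $x$, with $q=u$. Schmidt [1970] proved it for rationally independent real algebraic numbers. Passing to a basis of the $\mathbb Q$-span then gives it for every $x$ with algebraic entries.

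We speak of **case (+)** when all the $x_i$ have the same sign, which we may take to be positive, and of **case (±)** otherwise. For $q\ge2$ put

$$\Psi(n)=\begin{cases}(\log n)^{1/(2q-1)}&\text{in case }(+),\\ (\log\log n)^{2/(q-1)}&\text{in case }(\pm).\end{cases}$$

We now define the estimator. A block with interaction $\theta$ and slope $\alpha$ has law

$$\mathbb P_{\theta,\alpha}(y)=\frac{e^{\langle\theta,y\rangle+\alpha T(y)}}{y!\,Z(\theta,\alpha)},\qquad Z(\theta,\alpha)=\exp\Big(\sum_ie^{\theta_i+\alpha x_i}\Big).$$

Given a finitely supported $w:\mathbb N^u\to\mathbb R$, a vector $z_0\in x^\perp$ and $A>0$, consider the loss

$$\ell(\theta;y)=A^{-1}w(y)\,y!\;e^{-\langle z(y),\theta\rangle},\qquad z(y)=Py-z_0. \tag{2}$$

Its gradient in $\theta$ satisfies, for $\theta\in\Theta$,

$$\mathbb E_{\theta,\alpha}\nabla\ell(\theta;\cdot)=-\frac{e^{\langle z_0,\theta\rangle}}{A\,Z(\theta,\alpha)}\sum_yw(y)\,e^{\alpha T(y)}z(y). \tag{3}$$

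The sum does not involve $\theta$, so one choice of $w$ can serve for all interactions. Let $\bar\omega_{hj}$ be the indicator that block $(h,j)$ is fully observed. Our estimator $\hat L$ is any measurably selected local minimizer of

$$\mathcal L(L)+\lambda\|L\|_*,\qquad \mathcal L(L)=\sum_{h,j}\bar\omega_{hj}\,\ell(L_{[h,j]};Y_{[h,j]}), \tag{4}$$

over the matrices with all blocks in $\Theta$. The program is convex when $w\ge0$.

**Upper bounds** We call $\ell$ *$(\nu,\beta)$-admissible* if there is a map $\chi$ from $\mathbb N^u$ to the unit ball of $x^\perp$ such that, for all $\theta\in\Theta$, $|\alpha|\le a$, $y\in\mathbb N^u$ and $v\in x^\perp$,

$$\|\nabla\ell(\theta;y)\|\le1,\qquad \|\mathbb E_{\theta,\alpha}\nabla\ell(\theta;\cdot)\|\le\beta\,\mathbb 1\{\alpha\ne0\}, \tag{5}$$

$$v^\top\nabla^2\ell(\theta;y)v\ge\langle\chi(y),v\rangle^2-\tfrac12p^u\nu\|v\|^2,\qquad \mathbb E_{\theta,\alpha}\langle\chi,v\rangle^2\ge\nu\|v\|^2. \tag{6}$$

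Theorem 1 applies to any admissible loss. Lemmas 1 and 2 construct one, and Theorem 2 combines these results.

**Theorem 1.** *Assume **H** 1–2, and let $\ell$ be $(\nu,\beta)$-admissible with $\nu>0$. There is $C^*$, depending only on $a$ and $u$, such that for $\lambda=C^*\sqrt M$,*

$$\mathbb E\|\hat L-L^0\|_F^2\le C\,\nu^{-2}\,(rM+s\beta^2).$$

*Proof.* See Section 4.1. □

**Lemma 1.** *Assume **H** 3 and $q\ge2$. Let $\eta\in(0,1)$, $D=\lceil\log n\rceil$ and $K=\Psi(n)^{1+\eta}$. There is $C_0=C_0(x)$ such that, for $n$ large and $\Lambda=(4C_0+2)\log D$, one can find $w$ and $z_0$ with $\|z_0\|\le CK$ and the following properties.*

*(i) $\sum_yw(y)T(y)^kz(y)=0$ for $k=0,\dots,D$.*

*(ii) $\sum_y|w(y)|e^{\Lambda|T(y)|}\le2$. On the support of $w$, $|T(y)|\le4D$ and $\|y\|_1\le C_0(K+|T(y)|)$.*

*(iii) In case (+), $w\ge0$. In case (±), $w(y)\ge0$ whenever $|T(y)|\le K$.*

*(iv) There are $y^1,\dots,y^u\in\mathbb N^u$ of norm at most $CK$ such that $\max_i|\langle z(y^i),v\rangle|\ge\|v\|$ for all $v\in x^\perp$. They satisfy $w(y^i)\ge e^{-CK\log K}$ in case (+), and $w(y^i)\ge c$ in case (±).*

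*Proof.* See Appendix A. □

The proof obtains $w$ as a solution of a linear feasibility problem with $O((\log n)^u)$ unknowns.

**Lemma 2.** *With the weights of Lemma 1 and a suitable $A$, the loss (2) is $(\nu,n^{-1/2})$-admissible for $n$ large, with $\nu\ge e^{-CK\log K}$. If $q=1$, there is a convex $(c,0)$-admissible loss of the form (2).*

*Proof.* See Appendix B. □

Since $s/n=rM$ and $\eta$ is arbitrary, we obtain the following result.

**Theorem 2.** *Assume **H** 1–3. If $q=1$, an estimator of the form (4) has risk at most $CrM$. If $q\ge2$, then for every $\eta>0$ and $n$ large, an estimator of the form (4) satisfies*

$$\mathbb E\|\hat L-L^0\|_F^2\le rM\exp\{\Psi(n)^{1+\eta}\}.$$

*The program is convex when $q=1$ and in case (+).*

**Lower bounds** The following bounds hold for every mask satisfying **H** 2, including complete observation.

**Theorem 3.** *Assume **H** 3. If $n\ge1$, then $\mathcal R(r,s)\ge c\,rM$. If $q\ge2$, then for every $\eta\in(0,1)$ and $n$ large,*

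$$\mathcal R(r,s)\ge rM\exp\{\Psi(n)^{1-\eta}\}.$$

*Proof.* See Section 4.2. □

Theorems 2 and 3 show that, under **H** 3 with $q\ge2$,

$$\mathcal R(r,s)=rM\exp\{\Psi(n)^{1+o(1)}\}\qquad\text{as }n\to\infty, \tag{7}$$

uniformly in the dimensions, the rank and the sparsity. For comparison, $rM+s=rM(1+n)$. Without **H** 3, the power of $n$ in that bound cannot be lowered.

**Theorem 4.** *For every $x$ in a residual subset of $[-1,1]^u$, there are integers $n_J\ge J$, for $J=1,2,\dots$, such that*

$$\mathcal R(r,s)\ge\frac{rM}{64u}\,n^{1-2/J}\qquad\text{whenever }n=n_J .$$

*Proof.* See Section 4.3. □

## 3 Examples

**Intercepts and linear trends** If $x=(1,\dots,1)$ or $x_i=i/u$, then $q=1$. The effects cost only a constant factor, as the classical conditioning argument suggests.

**Square-root trends** If $x_i=\sqrt{i/u}$, then $q$ is the number of square-free integers up to $u$, and **H** 3 holds by Schmidt's theorem. For pairs, the price is $\exp\{(\log n)^{1/3+o(1)}\}$, which exceeds every power of $\log n$. Changing the sign of one entry lowers it to $\exp\{(\log\log n)^{2+o(1)}\}$.

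**Continuous covariates** If $x$ is drawn from a density, then almost surely **H** 3 holds with $q=u$. Recorded covariates are rounded and hence rational, but the constant in Theorem 2 depends on $x$. The two-point condition behind Theorem 3 is open in $x$ (see Section 4.3). At any given $n$, the lower bound therefore persists for all sufficiently fine roundings.

| Covariate | $q$ | $\log\{\mathcal R(r,s)/(rM)\}$ |
|---|---|---|
| commensurable | $1$ | $O(1)$ |
| $(1/\sqrt2,\,1)$ | $2$ | $(\log n)^{1/3+o(1)}$ |
| $(-1/\sqrt2,\,1)$ | $2$ | $(\log\log n)^{2+o(1)}$ |
| almost every, constant sign | $u$ | $(\log n)^{1/(2u-1)+o(1)}$ |
| almost every, both signs | $u$ | $(\log\log n)^{2/(u-1)+o(1)}$ |
| Baire-generic | $u$ | $\ge(1-o(1))\log n$ along a subsequence |

Figure 1: The price of the effects for fixed $u$, $a$ and $p$.

## 4 Proofs

### 4.1 Proof of Theorem 1

We control the gradient at $L^0$, bound the curvature from below, and conclude with the optimality condition.

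A matrix with at most $M$ rows and columns, whose entries are independent, centered and bounded by 2, has norm at most $C(\sqrt M+t)$ with probability at least $1-2e^{-t^2}$ [Vershynin, 2018, Theorem 4.4.5]. Let $\Xi\in\mathbb R^{m_1\times m_2}$ have independent centered blocks of norm at most 2. Sorting its rows by their position within the group splits it into $u$ such matrices. Hence

$$(\mathbb E\|\Xi\|^M)^{1/M}\le C\sqrt M. \tag{8}$$

By (5), the matrix $\mathbb E\nabla\mathcal L(L^0)$ has Frobenius norm at most $\beta\sqrt s$. Apply (8) and Markov's inequality to the centered gradient. With probability at least $1-e^{-M}$,

$$|\langle\nabla\mathcal L(L^0),\Delta\rangle|\le C\sqrt M\|\Delta\|_*+\beta\sqrt s\,\|\Delta\|_F\quad\text{for all }\Delta. \tag{9}$$

Next let $\mathcal Q(\Delta)=\sum_{h,j}\bar\omega_{hj}\langle\chi(W_{[h,j]}),\Delta_{[h,j]}\rangle^2$ and

$$S_\tau=\sup\big\{|\mathcal Q(\Delta)-\mathbb E\mathcal Q(\Delta)|:\ \|\Delta\|_\infty\le2a,\ \|\Delta\|_*\le\tau\big\}.$$

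The inner products in $\mathcal Q$ are bounded by $2a\sqrt u$, and the square is Lipschitz on that range. Symmetrization and contraction [Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12] give

$$(\mathbb ES_\tau^M)^{1/M}\le C\tau\,(\mathbb E\|\Sigma_R\|^M)^{1/M}\le C\tau\sqrt M .$$

Here $\Sigma_R$ has blocks $\epsilon_{hj}\bar\omega_{hj}\chi(W_{[h,j]})$, with independent Rademacher signs $\epsilon_{hj}$, and the last step is (8).

Apply Markov's inequality to the $O(\log M)$ dyadic values of $\tau$ needed to cover $1\le\|\Delta\|_*\le2aM^{3/2}$. By (6) and **H** 2, with probability at least $1-Ce^{-M}\log M$,

$$\mathcal Q(\Delta)\ge p^u\nu\|\Delta\|_F^2-C\sqrt M\|\Delta\|_* \tag{10}$$

for all $\Delta$ with blocks in $2\Theta$ and $\|\Delta\|_*\ge1$.

Now take $\Delta=\hat L-L^0$ and work on these two events. Since $\nu\le1$, we may assume $\|\Delta\|_*\ge1$. Local optimality along the segment from $\hat L$ to $L^0$ gives

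$$\langle\nabla\mathcal L(\hat L),\Delta\rangle\le\lambda(\|L^0\|_*-\|\hat L\|_*)\le\lambda\big(2\sqrt{2r}\,\|\Delta\|_F-\|\Delta\|_*\big).$$

For the second inequality, write $\Delta=\Delta'+\Delta''$, where $\Delta''$ is obtained by projecting off the row and column spaces of $L^0$. Then $\|L^0+\Delta''\|_*=\|L^0\|_*+\|\Delta''\|_*$ and $\|\Delta'\|_*\le\sqrt{2r}\|\Delta\|_F$.

On the other hand, (6) implies

$$\langle\nabla\mathcal L(\hat L)-\nabla\mathcal L(L^0),\Delta\rangle\ge\mathcal Q(\Delta)-\tfrac12p^u\nu\|\Delta\|_F^2 .$$

Let $C^*$ be the sum of the constants in (9) and (10). The nuclear norms cancel, leaving

$$\tfrac12p^u\nu\|\Delta\|_F\le2\sqrt{2r}\,\lambda+\beta\sqrt s .$$

The exceptional events contribute at most $4a^2M^2\cdot Ce^{-M}\log M\le C$ to the risk. □

### 4.2 Proof of Theorem 3

We reduce the problem to a single block, dualize it, and solve the dual problem by analytic continuation.

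Write $\mathsf h^2(\mathbb P,\mathbb P')=\sum_y(\sqrt{\mathbb P(y)}-\sqrt{\mathbb P'(y)})^2$. We call $\theta\in\Theta$ *$n$-hidden* if there are a mixture $\bar{\mathbb P}_0$ of $(\mathbb P_{0,\alpha})_{|\alpha|\le a}$ and a mixture $\bar{\mathbb P}_1$ of $(\mathbb P_{\theta,\alpha})_{|\alpha|\le a}$ such that $\mathsf h^2(\bar{\mathbb P}_0,\bar{\mathbb P}_1)<1/(4n)$.

**Lemma 3.** *If $n\ge1$ and $\theta$ is $n$-hidden, then $\mathcal R(r,s)\ge s\|\theta\|^2/(16u)$.*

*Proof.* We may assume that $W$ is fully observed. The blocks form an $H\times m_2$ array. Its shorter side has length at least $s/M\ge r\lfloor n\rfloor$, so it contains $r$ disjoint intervals of length $\lfloor n\rfloor$. A *cell* is the product of one of these intervals with one index of the longer side. Together the cells contain between $s/(2u)$ and $s$ blocks.

Give each cell an independent fair bit $\sigma$. On each block of the cell, set $L_{[h,j]}=\sigma\theta$ and draw $\alpha_{h,j}$ independently from the mixing law of $\bar{\mathbb P}_\sigma$. Set all other parameters to zero. Then $L$ is the Kronecker product of a binary matrix of rank at most $r$ with $\theta$, so this prior is supported on $\mathcal F(r,s)$.

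The cells are independent. The two possible laws of a cell are at total variation distance at most $\sqrt n\,\mathsf h(\bar{\mathbb P}_0,\bar{\mathbb P}_1)\le1/2$. By the two-point bound, each block of a cell contributes at least $\|\theta\|^2/8$ to the Bayes risk. □

Let $\mathbb H$ be the real Hilbert space of functions on $\mathbb N^u$ with inner product $(f,g)=\sum_yf(y)g(y)/y!$. For $f\in\mathbb H$, the function $\Phi_f(\zeta)=\sum_yf(y)e^{\zeta T(y)}/y!$ is entire. By the Cauchy–Schwarz inequality,

$$|\Phi_f(\zeta)|\le\|f\|_{\mathbb H}\exp\Big(\tfrac12\sum_ie^{2x_i\operatorname{Re}\zeta}\Big). \tag{11}$$

Put $I=[-a/2,a/2]$ and $\mu(t)=\int_Ie^{\alpha t}d\alpha$, and note that $\mu\ge a$. For $\xi\in\mathbb R^u$ define

$$g_\xi(y)=(e^{\langle\xi,y\rangle}-1)\,\mu(T(y)),\qquad \mathcal G_n=\Big\{f:\|f\|_{\mathbb H}\le1,\ \int_I|\Phi_f|\le n^{-1/2}\Big\}.$$

**Lemma 4.** *Let $\kappa=(1\wedge a)/9$ and $\|\xi\|\le\frac a2(1\wedge\|x\|)$. If $|(f,g_\xi)|\le\kappa n^{-1/2}$ for all $f\in\mathcal G_n$, then $P\xi$ is $n$-hidden.*

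*Proof.* By homogeneity, every $f\in\mathbb H$ satisfies

$$(f,g_\xi)\le\kappa n^{-1/2}\|f\|_{\mathbb H}+\kappa\int_I|\Phi_f| .$$

The right side is the support function of the set

$$\Big\{g+\int_Ib(\alpha)e^{\alpha T}d\alpha:\ \|g\|_{\mathbb H}\le\kappa n^{-1/2},\ \|b\|_\infty\le\kappa\Big\}.$$

This set is convex and weakly compact, so it contains $g_\xi$. With the corresponding $g$ and $b$, set

$$p_1(y)=\frac{e^{\langle\xi,y\rangle}\mu(T(y))}{y!},\qquad p_0(y)=\frac1{y!}\int_I(1+b(\alpha))\,e^{\alpha T(y)}d\alpha .$$

We have $\xi=P\xi+\alpha_0x$ with $P\xi\in\Theta$ and $|\alpha_0|\le a/2$. After normalization, $p_0$ and $p_1$ are therefore mixtures of the required kind.

Moreover $p_1-p_0=g/y!$ and $p_0\ge a/(2\,y!)$. It follows that $\sum(\sqrt{p_1}-\sqrt{p_0})^2\le2\kappa^2/(an)$ and $\sum p_0\ge a/2$. Normalization multiplies the squared distance by at most $4/\sum p_0$. Thus $\mathsf h^2\le16\kappa^2/(a^2n)<1/(4n)$. □

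The next lemma shows how far the smallness of $\Phi_f$ propagates. It is where the signs of $x$ enter: (11) bounds $\Phi_f$ on a half-plane in case (+), but only on strips in case (±).

**Lemma 5.** *Let $f\in\mathcal G_n$.*

*(i) For all $R,\eta>0$, $|\Phi_f(\zeta)|\le C'n^{-1/2+\eta}$ on $|\zeta|\le R$, where $C'$ depends only on $R,\eta,a,u$.*

*(ii) In case (+), for $n$ large and real $\sigma$, $|\Phi_f(\mathrm i\sigma)|\le C\exp\{-c\log n/(1+\sigma^2)\}$.*

*(iii) For $n$ large and real $\sigma$ with $|\sigma|\le(\log\log n)^2/30$, $|\Phi_f(\mathrm i\sigma)|\le\exp(-\sqrt{\log n})$.*

*Proof.* See Appendix C. □

We now prove the theorem. Since $\mathsf h^2(\mathbb P_{0,0},\mathbb P_{\theta,0})\le C\|\theta\|^2$, some vector of norm $cn^{-1/2}$ is $n$-hidden. Lemma 3 gives $\mathcal R(r,s)\ge c\,rM$.

Let $q\ge2$. There is a unit vector $v$ orthogonal to both $x$ and $\Gamma$. Put

$$K=\Psi(n)^{1-\eta},\qquad \delta=e^Kn^{-1/2},\qquad \xi=\delta v,$$

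and note that $\delta\to0$. Because $v\perp\Gamma$, the value $g_\xi(y)$ depends on $y$ only through $T(y)$. Also $|g_\xi(y)|\le C\delta e^{C\|y\|_1}$.

By **H** 3, the distinct values of $T$ on $\{y\in\mathbb N^u:\|y\|_1\le K\}$ are at least $\gamma=cK^{-(q-1)-\eta'}$ apart, for any fixed $\eta'>0$. Let $B=6/\gamma$. If $\eta'$ is small enough and $n$ is large, then

$$\frac{\log n}{1+B^2}\ge K^{1+\eta}\ \text{ in case }(+),\qquad B\le\frac{(\log\log n)^2}{30}\ \text{ in case }(\pm).$$

Fix $f\in\mathcal G_n$. In both cases Lemma 5 yields $|\Phi_f(\mathrm i\sigma)|\le e^{-K\log K}$ for $|\sigma|\le B$.

For any fixed $C$ and large $K$,

$$\sum_{\|y\|_1>K}\frac{C^{\|y\|_1}}{y!}=\sum_{k>K}\frac{(Cu)^k}{k!}\le e^{-\frac23K\log K}. \tag{12}$$

Let $f_t$ be the sum of $f(y)/y!$ over the $y$ with $\|y\|_1\le K$ and $T(y)=t$. By (12) and the Cauchy–Schwarz inequality, the finite sum $S(\sigma)=\sum_tf_te^{\mathrm i\sigma t}$ satisfies $|S|\le2e^{-\frac13K\log K}$ on $[-B,B]$.

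We recover the coefficients by an argument of Ingham's type. Let $t_1$ maximize $|f_t|$. Average $S(\sigma)e^{-\mathrm i\sigma t_1}$ against the triangular density on $[-B,B]$, whose Fourier transform at $t$ lies in $[0,4/(Bt)^2]$. This gives

$$\sup_{[-B,B]}|S|\ge|f_{t_1}|\Big(1-2\sum_{l\ge1}\frac4{36\,l^2}\Big)\ge\frac{|f_{t_1}|}2 .$$

There are at most $(K+1)^u$ coefficients. Since $g_\xi$ is a function of $T$, they control the part of $(f,g_\xi)$ with $\|y\|_1\le K$, and (12) controls the rest. For $n$ large,

$$|(f,g_\xi)|\le\delta\,e^{CK-\frac13K\log K}\le\kappa n^{-1/2}.$$

By Lemma 4, $\delta v$ is $n$-hidden. Lemma 3 gives $\mathcal R(r,s)\ge rMe^{2K}/(16u)\ge rMe^K$. □

### 4.3 Proof of Theorem 4

Let $\mathcal O_J$ be the set of $x\ne0$ for which there are an integer $n\ge J$ and an $n$-hidden $\theta$ with $\|\theta\|_\infty<a$ and $\|\theta\|>n^{-1/J}/2$. This set is open. Indeed, when $x$ moves we keep the two mixing laws and project $\theta$ onto the new $x^\perp$. All the strict inequalities persist by continuity. By Baire's theorem and Lemma 3, it remains to show that $\mathcal O_J$ is dense.

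Take a nonzero rational $x^0\in(-1,1)^u$ with common denominator $k$, and a unit vector $v\perp x^0$. For a large integer $n$ set

$$\tau=n^{-1/(2J)},\qquad x=x^0+\tau v,\qquad \xi=\tau^2v .$$

In this proof, constants depend only on $x^0$, $a$ and $J$.

Solving a Vandermonde system gives a function $E(t)=\sum_{l=0}^Jc_le^{2\pi\mathrm iklt}$, with $|c_l|\le C$, whose derivatives of orders $0,\dots,J$ at zero agree with those of $(e^{\tau t}-1)/\tau$. Since $E$ has period $1/k$, we have $E(T(y))=E(\tau\langle v,y\rangle)$. Taylor's formula then yields

$$|e^{\langle\xi,y\rangle}-1-\tau E(T(y))|\le C\tau^{J+2}e^{C\|y\|_1}.$$

For $f\in\mathcal G_n$, apply Lemma 5(i) with $\eta=1/(4J)$ and use $\tau^J=n^{-1/2}$:

$$|(f,g_\xi)|\le\tau\sum_l|c_l|\int_I|\Phi_f(\alpha+2\pi\mathrm ikl)|\,d\alpha+C\tau^{J+2}\le C\tau^{1/2}n^{-1/2}.$$

For $n$ large, Lemma 4 shows that $P\xi$ is $n$-hidden. Also $\|P\xi\|>\tau^2/2=n^{-1/J}/2$. Hence $x\in\mathcal O_J$, and $x\to x^0$ as $n\to\infty$. □

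## A Proof of Lemma 1

We obtain $w$ by a separation argument with two ingredients. Lattice points with a prescribed direction $z(y)$ have closely spaced values of $T$. A vector polynomial has a nearly constant direction on some short interval where it is large.

**Step 1: lattice points.** We begin with a standard transference argument [Cassels, 1957, Chapter V].

**Lemma 6.** *For $\eta'>0$ and $K$ large, every $\bar y\in\mathbb R^u$ admits $y\in\mathbb Z^u$ with $\|y-\bar y\|\le K$ and $|T(y)-T(\bar y)|\le K^{-(q-1)+\eta'}$.*

*Proof.* Complete a basis of $\Gamma$ to a basis of $\mathbb Z^u$. Rounding the coordinates along $\Gamma$ moves a point by $O(1)$ and does not change $T$. We may therefore assume $q=u$.

Fix $\epsilon>0$. By **H** 3, the symmetric convex body

$$\mathcal B=\{y:\|y\|\le k,\ |T(y)|\le ck^{-(q-1)-\epsilon}\}$$

contains no nonzero integer point. Its volume is at least $c'k^{-\epsilon}$. By Minkowski's second theorem, the product of its successive minima is at most $2^q/\mathrm{vol}(\mathcal B)$. Each minimum is at least 1, so $Ck^\epsilon\mathcal B$ contains $q$ linearly independent integer vectors.

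Rounding the coordinates of $\bar y$ with respect to these vectors gives $\|y-\bar y\|\le Ck^{1+\epsilon}$ and $|T(y-\bar y)|\le Ck^{-(q-1)}$. Take $K=Ck^{1+\epsilon}$ with $\epsilon$ small. □

Put $\rho=K^{-(q-1)+\eta'}$. By the definition of $K$, we can choose $\eta'$ so small that $\rho\to0$ and

$$\rho^2D\log D/K\to0\ \text{ in case }(+),\qquad \rho(\log D)^2\to0\ \text{ in case }(\pm). \tag{13}$$

In case (+), set $v^+=0$ and $\bar t=2K$. In case (±), set $\bar t=2K\vee|t|$ and fix $v^+\in x^\perp$ with all entries at least $\|x\|^{-1}+2u+1$. Such a vector exists because $x$ takes both signs. Let $z_0=2Kv^+$.

For $t\in\mathbb R$ and $\xi$ in the unit ball of $x^\perp$, let $y(t,\xi)$ be the integer point that Lemma 6 associates with

$$t\,x/\|x\|^2+\bar t\,(v^++2u\xi).$$

It lies in $\mathbb N^u$ for all $t$ in case (±), and for $t\ge C_1K$ in case (+), with a suitable $C_1=C_1(x)\ge1$. The point $y=y(t,\xi)$ satisfies $|T(y)-t|\le\rho$ and $\|y\|_1\le C_0(K+|T(y)|)$ for a constant $C_0=C_0(x)$. This fixes $C_0$ and $\Lambda$. When $\bar t=2K$, we also have

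$$\|z(y(t,\xi))-4uK\xi\|\le K. \tag{14}$$

**Step 2: polynomials.** We define a weight $\psi$, a finite-dimensional space $V$ of $x^\perp$-valued functions, an interval $\mathcal J$ and a point $t_0\in\mathcal J$.

- In case (±), let $\psi(t)=e^{-\Lambda|t|}$, $\mathcal J=[-3D,3D]$ and $t_0=0$. The space $V$ consists of the functions $\psi Q$, where $Q$ is a polynomial of degree at most $D$.
- In case (+), let $b=D/\Lambda$, $\psi(t)=(1-t/b)^D$ and $\mathcal J=[C_1K,b-\rho]$. The space $V$ consists of the polynomials of degree at most $2D$. Write $t(\vartheta)=b\sin^2(\vartheta/2)$ and $\vartheta_0=\pi\sqrt{C_1K/b}$, and let $t_0=t(4\vartheta_0)$. Then $t_0\le CK$, and $\vartheta_0\to0$ because $K\le D^{2/3}$.

For $G\in V$ put $G_0=\max_{|t-t_0|\le\rho}\|G(t)\|$.

**Lemma 7.** *For every nonzero $G\in V$ there are $t^*\in\mathcal J$, a unit vector $\xi\in x^\perp$ and a positive function $\kappa(t)\ge G_0$, constant in case (±), such that*

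$$\|G(t)/\kappa(t)-\xi\|\le\varepsilon\qquad\text{for }|t-t^*|\le\rho .$$

*Here $\varepsilon$ does not depend on $G$, and $\varepsilon\to0$ as $n\to\infty$.*

*Proof.* We use three inequalities for scalar polynomials. They extend to vector polynomials by testing against unit vectors.

- Chebyshev's inequality: a polynomial of degree $k$ bounded by 1 on $[-1,1]$ is bounded by $\cosh(k\operatorname{arccosh}|t|)\le(2|t|)^k$ outside this interval.
- Bernstein's inequality: a trigonometric polynomial $g$ of degree $k$ satisfies $\|g'\|_\infty\le k\|g\|_\infty$. For both results see Borwein and Erdélyi [1995].
- The inequality of Nevai and Totik [1986]: if $\deg Q\le k$ and $k\ge2$, then $\sup_{\mathbb R}e^{-|t|}|Q'(t)|\le C\log k\,\sup_{\mathbb R}e^{-|t|}|Q(t)|$.

*Case (±).* Let $\kappa=\sup_{\mathbb R}\|G\|$. For $|t|=\sigma D$ with $\sigma\ge3$, Chebyshev's inequality on $[-D,D]$ gives

$$\|G(t)\|\le\big(2\sigma e^{-\Lambda(\sigma-1)}\big)^D\kappa<\kappa .$$

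The supremum is therefore attained at some $t^*\in\mathcal J$. After rescaling by $\Lambda$, the Nevai–Totik inequality shows that $G$ is $C(\log D)^2\kappa$-Lipschitz. Take $\xi=G(t^*)/\kappa$ and use (13).

*Case (+).* On $[\vartheta_0,\pi-\vartheta_0]$ we have $t'(\vartheta)\ge\sqrt{Kb}$. Hence, for $\vartheta\in[2\vartheta_0,\pi-2\vartheta_0]$, every point within $\rho$ of $t(\vartheta)$ can be written $t(\vartheta')$ with

$$|\vartheta'-\vartheta|\le\rho/\sqrt{Kb}\le\vartheta_0. \tag{15}$$

The function $g(\vartheta)=G(t(\vartheta))$ is a polynomial of degree at most $2D$ in $\cos\vartheta$. Let $G_1$ be the maximum of $\|g\|$ on $[3\vartheta_0,\pi-3\vartheta_0]$, attained at $\vartheta_1$. By (15), $G_1\ge G_0$. Since $\operatorname{arccosh}(1/\cos\sigma)\le2\sigma$ for $0\le\sigma\le1$, Chebyshev's inequality gives $\sup\|g\|\le G_1e^{12D\vartheta_0}$.

We localize $g$ near $\vartheta_1$ with a power of the Fejér kernel:

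$$F(\vartheta)=\left(\frac{\sin(k(\vartheta-\vartheta_1)/2)}{k\sin((\vartheta-\vartheta_1)/2)}\right)^{2l},\qquad k=\lceil2\pi/\vartheta_0\rceil,\quad l=\lceil12D\vartheta_0\rceil .$$

As $D\vartheta_0\ge1$, this is a trigonometric polynomial of degree at most $CD$. It satisfies $0\le F\le F(\vartheta_1)=1$. At distance at least $\vartheta_0$ from $\vartheta_1$ modulo $2\pi$, it is at most $4^{-l}<e^{-12D\vartheta_0}$.

Consequently $\|Fg\|$ attains its maximum $G_2\ge G_1$ at some $\vartheta^*\in[2\vartheta_0,\pi-2\vartheta_0]$. Take

$$t^*=t(\vartheta^*),\qquad \xi=(Fg)(\vartheta^*)/G_2,\qquad \kappa(t(\vartheta))=G_2/F(\vartheta).$$

By Bernstein's inequality and (15), $Fg/G_2$ stays within $\varepsilon=CD\rho/\sqrt{Kb}$ of $\xi$ on the required range. By (13), $\varepsilon\to0$. In particular $F>0$ on that range, so $\kappa$ is well defined. □

**Step 3: separation.** Let $\mathcal Y$ be the finite set of points $y(t,\xi)$ with $t\in\mathcal J$. Each $y\in\mathcal Y$ defines a linear form on $V$,

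$$\phi_y(G)=\langle G(T(y)),z(y)\rangle .$$

Let $\mathcal K$ be the convex hull of the forms $\phi_y$ and, in case (±) only, of the forms $-\phi_y$ with $|T(y)|>K$. With $e_1,\dots,e_u$ the canonical basis of $\mathbb R^u$, put

$$y^i=y(t_0,Pe_i),\qquad \phi^0=\frac1{5u^2}\sum_{i=1}^u\phi_{y^i}.$$

By (14), $\|z(y^i)\|\le5uK$, so $|\phi^0(G)|\le KG_0$.

We claim that $-\phi^0\in\mathcal K$. By the separation theorem, it suffices to show that $\max_{\phi\in\mathcal K}\phi(G)\ge KG_0$ for every nonzero $G\in V$. Take $t^*,\xi,\kappa$ from Lemma 7 and let $y_\pm=y(t^*,\pm\xi)$.

In case (+), or in case (±) with $|t^*|\le2K$, inequality (14) gives

$$\phi_{y_+}(G)\ge\kappa(T(y_+))\,(4uK-K-5uK\varepsilon)\ge KG_0 .$$

In case (±) with $|t^*|>2K$, the vector $z(y_+)-z(y_-)$ is within $2K$ of $4u|t^*|\xi$, and $\|z(y_\pm)\|\le C|t^*|$. Hence

$$\phi_{y_+}(G)-\phi_{y_-}(G)\ge\kappa\,(4u|t^*|-2K-C\varepsilon|t^*|)\ge2KG_0 .$$

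Here $|T(y_-)|>K$, so $(\phi_{y_+}-\phi_{y_-})/2\in\mathcal K$. This proves the claim.

We thus obtain coefficients $\tilde w$ on $\mathcal Y$ with $\sum_y\tilde w(y)\phi_y=0$, $\sum_y|\tilde w(y)|\le2$ and $\tilde w(y^i)\ge1/(5u^2)$. They have the signs required in (iii). Set $w(y)=\psi(T(y))\tilde w(y)$.

Property (i) holds because $\psi(t)t^k\xi\in V$ for $k\le D$ and $\xi\in x^\perp$. Property (ii) follows from Step 1 and from $0\le\psi(T(y))\le e^{-\Lambda|T(y)|}$ on $\mathcal Y$.

For (iv), inequality (14) gives $|\langle z(y^i),v\rangle|\ge K(4u|v_i|-\|v\|)$, which is at least $\|v\|$ when $|v_i|$ is maximal. In case (±), $\psi(T(y^i))\ge e^{-\Lambda\rho}\ge1/2$. In case (+), $\psi(T(y^i))\ge e^{-2\Lambda(t_0+\rho)}\ge e^{-CK\log K}$, because $\log D\le C\log K$. □

## B Proof of Lemma 2

Let $q\ge2$. For $\theta\in\Theta$, the gradient and the Hessian of $A\ell(\theta;y)$ have norm at most

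$$d(y)=|w(y)|\,y!\,(1+\|z(y)\|)^2e^{a\sqrt u\,\|z(y)\|}.$$

We bound $d$ on the support of $w$, using Lemma 1(ii) and $y!\le\|y\|_1^{\|y\|_1}$.

If $|T(y)|\le K$, then $\|y\|_1\le2C_0K$, so $d(y)\le e^{CK\log K}$. If $|T(y)|>K$, then $\|y\|_1\le2C_0|T(y)|\le D^2$, and for $n$ large

$$d(y)\le2e^{-\Lambda|T(y)|}\,D^{4C_0|T(y)|}\,e^{C|T(y)|}\le2D^{-K}. \tag{16}$$

Choose $A=e^{CK\log K}$ with $C$ so large that $A\ge\max d$ and $A\ge\sup_\Theta e^{\langle z_0,\theta\rangle}$. This gives the first part of (5).

By Lemma 1(i), the sum in (3) vanishes at $\alpha=0$. For other $\alpha$, we may subtract from $e^{\alpha T}$ its Taylor polynomial of degree $D$ without changing the sum. The remainder is at most

$$\sum_{k>D}\frac{|aT|^k}{k!}\le e^{-D}e^{ea|T|}\le e^{-D}e^{\Lambda|T|}.$$

Since $Z\ge1$ and $\|z(y)\|\le CD$ on the support of $w$, the norm of (3) is at most $CDe^{-D}\le n^{-1/2}$. This proves (5).

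For $y\in\{y^1,\dots,y^u\}$ set

$$\chi(y)=\big(A^{-1}w(y)\,y!\,e^{-a\sqrt u\,\|z(y)\|}\big)^{1/2}z(y),$$

and set $\chi=0$ elsewhere. Then $\|\chi\|\le1$, and $\nabla^2\ell\succeq\chi\chi^\top$ wherever $w\ge0$. We have $\mathbb P_{\theta,\alpha}(y^i)\ge e^{-CK}/y^i!$. By Lemma 1(iv), the second part of (6) holds with

$$\nu=A^{-1}e^{-CK}\min_iw(y^i)\ge e^{-C'K\log K}.$$

Negative weights occur only in case (±), at points with $|T(y)|>K$. In that case $\nu\ge cA^{-1}e^{-CK}$. At those points, (16) gives $\|\nabla^2\ell\|\le2A^{-1}D^{-K}\le p^u\nu/2$ for $n$ large. This proves (6).

If $q=1$, a basis $b_1,\dots,b_{u-1}$ of $\Gamma$ spans $x^\perp$. Choose $y^0\in\mathbb N^u$ such that all the points $y^0\pm b_i$ lie in $\mathbb N^u$. Let $w$ be the indicator of these points and let $z_0=Py^0$. On these points $T$ is constant and $z=\pm b_i$, so (3) vanishes for every $\alpha$. Take $A=\max d$, and define $\chi$ by the formula above on the support of $w$. The loss is then convex and $(c,0)$-admissible. □

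## C Proof of Lemma 5

**Proof of (i):** The primitive $F(\zeta)=\int_0^\zeta\Phi_f$ satisfies $|F|\le n^{-1/2}$ on $I$. By (11), $|F|\le S$ on the circle $|\zeta|=R'$, for some $S=S(R',u)\ge1$.

Let $\mathsf g$ be the Green function of $\mathbb C\setminus I$ with pole at infinity, and let $\mathsf g_{R'}$ be its minimum on that circle. The maximum principle in the disc slit along $I$ gives

$$\log|F(\zeta)|\le\log S-\tfrac12\big(1-\mathsf g(\zeta)/\mathsf g_{R'}\big)\log n .$$

Since $\mathsf g_{R'}\to\infty$, we can choose $R'>R+1+a$ such that $\mathsf g/\mathsf g_{R'}\le2\eta$ on $|\zeta|\le R+1$. Cauchy's estimate for $F'=\Phi_f$ gives (i).

In particular, $|\Phi_f|\le n^{-1/4}$ on $|\zeta|\le1$ for $n$ large. We combine this with a consequence of Hadamard's three-circles theorem. If $F$ is analytic and bounded by $S\ge1$ on the unit disc, and $|F|\le\epsilon\le1$ on $|z|\le r_0\le1/3$, then

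$$|F(z)|\le S\,\epsilon^{(1-|z|)/\log(1/r_0)}. \tag{17}$$

**Proof of (ii):** By (11), $|\Phi_f|\le C$ on the half-plane $\operatorname{Re}\zeta<1$. The map $z=\zeta/(2-\zeta)$ sends this half-plane onto the unit disc, and $|z|\le1/3$ implies $|\zeta|\le1$. At $\zeta=\mathrm i\sigma$ we have $1-|z|\ge2/(4+\sigma^2)$. Inequality (17) gives the claim.

**Proof of (iii):** Let $h=\frac14\log\log n$. By (11), $\log|\Phi_f|\le\frac u2\sqrt{\log n}$ on the strip $|\operatorname{Re}\zeta|<h$. The map $z=\tan(\pi\zeta/(4h))$ sends this strip onto the unit disc, and for $n$ large $|z|\le1/(2h)$ implies $|\zeta|\le1$. At $\zeta=\mathrm i\sigma$ with $|\sigma|\le(\log\log n)^2/30$,

$$1-|z|\ge e^{-\pi|\sigma|/(2h)}\ge(\log n)^{-1/4}.$$

By (17), for $n$ large,

$$\log|\Phi_f(\mathrm i\sigma)|\le\frac u2\sqrt{\log n}-\frac{(\log n)^{3/4}}{4\log(2h)}\le-\sqrt{\log n}.\qquad\square$$
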